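# Global Convergence of Coordinate Ascent Policy Optimization: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Su, Chen, Hsieh and Liu (2023) states that Coordinate Ascent Policy Optimization (CAPO) converges to the optimal value if every coordinate is selected infinitely often and every step size is at least $\log(1/\pi(a|s))$. We show that this statement is false as printed: it fails on an MDP with three states and three actions. The published proof assumes, "without loss of generality", that the ranking of the action values eventually stops changing. Under a weaker assumption, we prove convergence from one identity, with no induction over actions. A second short argument needs no assumption on the ranking when simultaneous steps are comparable. Consequently, the printed statement holds for almost every reward function of a finite MDP. It also holds in every MDP for single-coordinate updates and for the step size $\log(1/\pi(a|s))$. The same tools give all three published convergence rates with smaller constants.

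## 1 Introduction

Softmax policy gradient converges to the optimal value even though its objective is not concave (Agarwal et al., 2021; Mei et al., 2020). Su et al. (2023) introduced CAPO to obtain such a guarantee from off-policy data. CAPO moves each selected logit up or down according to the sign of its advantage. Their Theorem 1 asserts global convergence under just two hypotheses: infinite visitation and a lower bound on the step sizes.

Their proof raises two issues. (i) *Length*: after monotonicity is established, it takes three lemmas, three propositions, and an induction that eliminates the actions one at a time. (ii) *Ties*: the induction presupposes a strict ranking of the action values that is eventually constant. The authors say that ties can also be handled, but give no argument. This leads to the question: *When does the theorem hold, and how little is needed to prove it?*

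Our answer rests on the identity $\sum_b e^{\theta(s,b)}A(s,b)=0$. An action whose limiting advantage is positive contributes a term tending to $+\infty$. Only actions whose advantages are positive infinitely often can have logits large enough to cancel that term. If their ranking settles, their advantages are infinitely often positive *at the same time*, and then nothing cancels it. If the ranking does not settle, CAPO can fail.

**Our Contributions.**

- We give a short proof of global convergence (Theorem 1). It covers every run covered by the published argument. It also allows arbitrary ties when simultaneous steps are comparable.
- We do not prove the printed statement in its literal generality, because we disprove it (Theorem 2). Corollary 1 lists broad cases in which it holds unchanged.
- We prove the rates for Cyclic, Batch and Randomized CAPO with no added hypothesis (Theorem 3).

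**Notations.** We write $\mathbb I\{\cdot\}$ for an indicator and take $\operatorname{sign}(0)=0$. Iterations are numbered $m=1,2,\dots$.

## 2 Preliminaries

**Markov Decision Processes.** Let $\mathcal S$ be a finite or countable state space and $\mathcal A$ a finite action space. The transition kernel is $\mathcal P$, the rewards satisfy $r(s,a)\in[0,1]$, and the discount factor is $\gamma\in(0,1)$. A policy $\pi$ has value functions $V^\pi$ and $Q^\pi$, both taking values in $[0,\frac1{1-\gamma}]$, and advantage $A^\pi=Q^\pi-V^\pi$. The value of an optimal policy is $V^*$. For a distribution $\rho$ on states, $V(\rho)=\sum_s\rho(s)V(s)$.

**Advantages.** Every policy satisfies

$$\sum_b\pi(b|s)A^\pi(s,b)=0,\tag{1}$$

$$(1-\gamma)A^\pi(s,a)\le 1-\pi(a|s).\tag{2}$$

Equation (1) restates $V^\pi(s)=\sum_b\pi(b|s)Q^\pi(s,b)$. Keeping only the term $b=a$ of this sum gives $A^\pi(s,a)\le(1-\pi(a|s))Q^\pi(s,a)$, and (2) follows.

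**Performance Difference.** For bounded $W:\mathcal S\to\mathbb R$, put
$$A_W(s,a)=r(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)W(s')-W(s),$$
so that $A_{V^\pi}=A^\pi$. Telescoping gives the performance difference identity (cf. Kakade and Langford, 2002):

$$V^\pi(s)-W(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^tA_W(s_t,a_t)\,\Big|\,\pi,\ s_0=s\Big].\tag{3}$$

Taking $\pi$ optimal yields

$$V^*(s)-W(s)\le\frac1{1-\gamma}\sup_{s',a}A_W(s',a).\tag{4}$$

## 3 Methodology

### 3.1 Coordinate Ascent Policy Optimization

Let $\pi_m(a|s)\propto e^{\theta_m(s,a)}$, and let $V_m,Q_m,A_m$ be the value, action value and advantage of $\pi_m$. Given a batch $B_m\subseteq\mathcal S\times\mathcal A$, CAPO sets

$$\theta_{m+1}(s,a)=\theta_m(s,a)+\alpha_m(s,a)\,\mathbb I\{(s,a)\in B_m\}\operatorname{sign}A_m(s,a).\tag{5}$$

The step sizes must have nonnegative *overshoot*:

$$\xi_m(s,a):=\alpha_m(s,a)-\log\frac1{\pi_m(a|s)}\ \ge\ 0.\tag{6}$$

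We say that $(s,a)$ is *raised* at iteration $m$ if $(s,a)\in B_m$ and $A_m(s,a)>0$.

**Condition 1.** Every pair $(s,a)$ belongs to infinitely many batches.

By *the printed statement* we mean Theorem 1 of Su et al. (2023). It says that (5), (6) and Condition 1 imply $V_m(s)\to V^*(s)$ for every $s$.

### 3.2 Asymptotic Global Convergence With General Coordinate Selection

We start with the effect of one update.

**Lemma 1 (One-Step Improvement).** *Under (5) and (6), $V_{m+1}\ge V_m$ at every state. If $(s,a)$ is raised at iteration $m$, then*
$$V_{m+1}(s)-V_m(s)\ \ge\ (1-\gamma)\,\pi_{m+1}(a|s)\,A_m(s,a)^2.$$

*Proof.* See Appendix A.1. ∎

Thus $V_m$ increases to a limit $V_\infty\le V^*$. By bounded convergence, $A_m\to A_\infty:=A_{V_\infty}$ pointwise. Let $I_0^s=\{b:A_\infty(s,b)=0\}$.

**Condition 2 (at a state $s$).** At least one of the following holds.

- **(O) Ties settle.** The actions in $I_0^s$ can be listed as $b_1,\dots,b_k$ so that $Q_m(s,b_1)\ge\dots\ge Q_m(s,b_k)$ for all large $m$. This is automatic if $|I_0^s|\le1$.
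- **(C) Simultaneous steps are comparable.** There is a constant $C\ge 0$ such that $|\xi_m(s,a)-\xi_m(s,b)|\le C$ whenever $(s,a)$ and $(s,b)$ are both raised at iteration $m$.

**Theorem 1.** *Assume (5), (6) and Condition 1. If a state $s$ satisfies Condition 2, then $A_\infty(s,a)\le0$ for every $a$. In particular, if every state satisfies Condition 2, then $V_m(s)\to V^*(s)$ for all $s$.*

*Proof Sketch.* Appendix A.2 gives the full proof. An action with positive limiting advantage is raised infinitely often. (i) Under (O), its logit diverges, and the other terms of (1) cannot balance it. (ii) Under (C), each late raise increases $V_m(s)$ by a fixed amount, although $V_m(s)$ is bounded.

**Remark 1.** Just before Claim 1 in their Appendix A.2, Su et al. assume a fixed strict ranking of *all* actions for all large $m$, at each state that has a positive limiting advantage. This implies (O) at those states. The (O) half of Theorem 1, together with (4), therefore replaces their argument on its own.

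Condition 2 often requires no checking along the run.

**Corollary 1.** *The printed statement holds in each of the following cases:*

- *(a) $\alpha_m(s,a)=\log(1/\pi_m(a|s))$, with arbitrary batches;*
- *(b) each batch contains at most one action per state;*
- *(c) $|\mathcal A|\le2$;*
- *(d) no two distinct suboptimal deterministic policies have the same value function.*

*For finite $\mathcal S$ and any fixed $\mathcal P$ and $\gamma$, case (d) holds for every reward function outside a finite union of hyperplanes.*

*Proof.* See Appendix A.3. ∎

However, Condition 2 cannot simply be deleted.

**Theorem 2 (The Printed Statement Is False).** *There are an MDP with three states and three actions, and step sizes satisfying (6), with the following property. Starting from the uniform policy, CAPO with $B_m=\mathcal S\times\mathcal A$ has, at one state $x$,*
$$V_m(x)<1\ \text{ for all }m,\qquad\text{while}\qquad V^*(x)=\tfrac32.$$

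*Proof Sketch.* Appendix A.4 gives the full proof. Two suboptimal actions at $x$ lead to states whose values overtake each other in turn. At every iteration one of these two actions has positive advantage, and a large step gives it almost all the probability.

### 3.3 Convergence Rates With Specific Coordinate Selection Rules

Let $\mathcal S$ be finite and $N=|\mathcal S||\mathcal A|$. Su et al. analyze three rules, each subject to (6).

- **Cyclic CAPO**: each batch is one pair, and every pair occurs in each cycle of iterations $(k-1)N+1,\dots,kN$.
- **Batch CAPO**: $B_m=\mathcal S\times\mathcal A$ and $\xi_m\equiv0$.
- **Randomized CAPO**: each batch is one pair, drawn independently of the past from a distribution $d_{\rm gen}$ of full support.

Fix a state distribution $\mu$ with $\mu_0:=\min_s\mu(s)>0$, and let $\nu=\min_{s,a}d_{\rm gen}(s,a)\mu(s)$.

**Theorem 3.** *For every state distribution $\rho$ and every $m\ge1$, each rule satisfies $V^*(\rho)-V_m(\rho)\le K/m$, with $K$ as in the middle column of Table 1. For Randomized CAPO the bound holds in expectation.*

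*Proof.* See Appendix B. ∎

**Table 1:** The constant $K$ under each rule.

| Rule | Theorem 3 | Su et al. (2023), Theorems 2–4 |
|---|---|---|
| Cyclic | $\dfrac{2N}{(1-\gamma)^3\mu_0^2}$ | $\dfrac{2N}{(1-\gamma)^4\mu_0}\max\Big\{\dfrac2{\mu_0},\dfrac N{1-\gamma}\Big\}$ |
| Batch | $\dfrac{\lvert\mathcal A\rvert}{(1-\gamma)^3\mu_0^2}$ | $\dfrac{\lvert\mathcal A\rvert}{(1-\gamma)^4\mu_0^2}$ |
| Randomized | $\dfrac{2}{(1-\gamma)^3\mu_0\nu}$ | $\dfrac{2}{(1-\gamma)^4\mu_0\nu}$ |

## 4 Discussions

**Why the Proof Is Shorter.** The published argument first shows that actions with nonzero limiting advantage lose all their probability. It then climbs the ranking, estimating probability ratios at each level, to show that the best action gains all the probability. Our argument never determines the limit of any action probability. It looks only at the lowest-ranked action whose advantage is positive infinitely often.

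**The Role of the Step Size.** Under (O), the bound (6) serves only to make the logit of an improving action diverge, and monotonicity needs only $\alpha_m\ge0$. Hence the (O) half of Theorem 1 and cases (c) and (d) of Corollary 1 also hold for any constant positive step size.

## 5 Related Work

**Convergence of Softmax Policy Updates.** Passing to monotone limits, classifying actions by their limiting advantage, and comparing logit growth with (1) all come from Agarwal et al. (2021). Laroche and Tachet des Combes (2021) rule out a positive limiting advantage by summing one-step improvements, as we do under (C). Liu, Li and Wei (2024) derive rates from state-wise improvement bounds. The reciprocal recursion and the passage from $\mu$ to $\rho$ in Appendix B are standard and appear in their paper.

**Updates Based on the Sign of the Advantage.** The closest work is Su et al. (2023). Monotonicity of CAPO and inequality (2) are theirs. So are the quadratic improvement bounds for single-coordinate and full-batch updates, which Lemma 1 unifies, and the idea of following the best pair through a cycle. They also remark that unequal steps within a batch can make one iteration's improvement tiny. Theorem 2 shows that this effect can prevent convergence to the optimum altogether.

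Mei and Osband (2026) study an update gated by the sign of the advantage. They express its improvement as a sum of nonnegative terms, much as in (7) below, and use the growth of an improving action's logit. Their MDP theorem assumes a unique optimal policy and a small constant step size. We know of no earlier simplification of the CAPO theorem, or counterexample to it.

## 6 Conclusion

Global convergence of CAPO follows from a one-step inequality and the fact that advantages average to zero. The printed theorem needs a correction, but its exceptions are narrow. A failing run must have a state where actions tied in the limit keep changing order and where simultaneous overshoots differ without bound. The three published rates are unaffected.

# Appendix

## A Proofs of the Results in Section 3.2

### A.1 Proof of Lemma 1

Fix $s$ and put $u(b)=\theta_{m+1}(s,b)-\theta_m(s,b)$. As a function of $b$, the product $\pi_{m+1}(b|s)e^{-u(b)}$ is proportional to $\pi_m(b|s)$. So (1) gives

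$$\sum_b\pi_{m+1}(b|s)A_m(s,b)=\sum_b\pi_{m+1}(b|s)\big(1-e^{-u(b)}\big)A_m(s,b).\tag{7}$$

Every term on the right is nonnegative, because $u(b)$ is zero or has the sign of $A_m(s,b)$. This holds at every state. Therefore, in (3) with $\pi=\pi_{m+1}$ and $W=V_m$, we may discard all times $t\ge1$. It follows that $V_{m+1}(s)-V_m(s)$ is at least the sum (7), and in particular is nonnegative.

If $(s,a)$ is raised, keep only the term $b=a$ on the right of (7). By (6) and (2),
$$1-e^{-u(a)}\ge1-\pi_m(a|s)\ge(1-\gamma)A_m(s,a).\qquad∎$$

### A.2 Proof of Theorem 1

Fix $s$ and drop it from the notation. Suppose that $A_\infty(a)>\varepsilon>0$ for some action $a$. Then $A_m(a)>\varepsilon$ for all large $m$. From that point on $\theta_m(a)$ never decreases, and by Condition 1 the action $a$ is raised infinitely often.

**Under (O).** By (6) and (2), each late raise adds at least
$$\log(1/\pi_m(a))\ge1-\pi_m(a)\ge(1-\gamma)\varepsilon$$
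to the logit of $a$. Hence $\theta_m(a)\to\infty$.

Let $G$ be the set of actions whose advantage is positive infinitely often. It contains $a$. An action outside $G$ is raised only finitely often, so there is a constant $M$ with $\sum_{b\notin G}e^{\theta_m(b)}\le M$ for all $m$.

For infinitely many $m$, all actions in $G$ have positive advantage at once. Indeed, those in $G\setminus I_0^s$ have positive limiting advantage, so their advantages are positive for all large $m$. If $G\cap I_0^s$ is nonempty, take its last member in the list from (O). Its advantage is positive infinitely often, and at all large such times the advantages of the other members are at least as large.

Along these $m$, identity (1) gives
$$0=\sum_be^{\theta_m(b)}A_m(b)\ \ge\ \varepsilon e^{\theta_m(a)}-\frac M{1-\gamma}\ \longrightarrow\ \infty,$$
a contradiction.

**Under (C).** The distribution $\pi_{m+1}$ is proportional to the weights $w(b)=\pi_m(b)e^{\theta_{m+1}(b)-\theta_m(b)}$, and

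$$w(b)=e^{\xi_m(b)}\ge1\ \text{ if $b$ is raised},\qquad w(b)\le\pi_m(b)\ \text{ otherwise}.\tag{8}$$

Whenever $a$ is raised, every weight is thus at most $e^Cw(a)$, so $\pi_{m+1}(a)\ge e^{-C}/|\mathcal A|$. By Lemma 1, the bounded nondecreasing sequence $V_m(s)$ increases by at least $(1-\gamma)\varepsilon^2e^{-C}/|\mathcal A|$ infinitely often. This is again a contradiction.

Hence $A_\infty(s,\cdot)\le0$. If this holds at every state, then (4) with $W=V_\infty$ gives $V^*\le V_\infty$, and so $V_\infty=V^*$. ∎

### A.3 Proof of Corollary 1

In cases (a) and (b), (C) holds at every state with $C=0$.

For (c) and (d), suppose that $V_\infty\ne V^*$. Call a state $s$ *improvable* if $\max_aA_\infty(s,a)>0$. By (4), an improvable state exists. By Theorem 1, (O) fails at every improvable state, so $|I_0^s|\ge2$ there. Together with the improving action this requires three actions, which proves (c).

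At every other state, $\max_aA_\infty(s,a)=0$, since $\max_aA_m(s,a)\ge0$ by (1). Thus every $I_0^s$ is nonempty, and at least one has two or more elements. So at least two deterministic policies $\sigma$ satisfy $\sigma(s)\in I_0^s$ for all $s$. By (3) with $W=V_\infty$, each has value $V_\infty\ne V^*$. This proves (d).

Finally, let $\mathcal S$ be finite, and let $\sigma,\tau$ be deterministic policies with $\sigma(s)\ne\tau(s)$ for some $s$. The map $r\mapsto V^\sigma(s)-V^\tau(s)$ is linear. It is nonzero, because it is at least $1$ when $r$ is the indicator of $(s,\sigma(s))$. So $V^\sigma=V^\tau$ confines $r$ to a hyperplane, and there are finitely many pairs $\sigma,\tau$. ∎

### A.4 Proof of Theorem 2

Take $\gamma=\frac12$, states $x,y_1,y_2$, and actions $0,1,2$. Transitions are deterministic, and each entry below gives the reward and the next state.

| State | Action $0$ | Action $1$ | Action $2$ |
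|---|---|---|---|
| $x$ | $\frac12,\ y_2$ | $0,\ y_1$ | $0,\ y_2$ |
| $y_1$ | $1,\ y_1$ | $1,\ y_1$ | $0,\ y_1$ |
| $y_2$ | $1,\ y_2$ | $0,\ y_2$ | $0,\ y_2$ |

Here $V^*(y_i)=2$ and $V^*(x)=\frac32$. Let $q_m(i)\in(0,1)$ be the expected one-step reward of $\pi_m$ at $y_i$. Then $V_m(y_i)=2q_m(i)$, and for $i=1,2$,
$$A_m(y_i,0)=1-q_m(i)>0,\qquad Q_m(x,i)=q_m(i),\qquad Q_m(x,0)=\tfrac12+q_m(2).$$

Put $j_m=1$ for odd $m$ and $j_m=2$ for even $m$. We choose the step sizes recursively so that

$$V_m(x)<q_m(j_m)\quad\text{for all }m.\tag{9}$$

Since $q_m(j_m)<1$, this proves the theorem. For the uniform initial policy,
$$V_1(x)=\tfrac13\big(\tfrac56+\tfrac23+\tfrac13\big)=\tfrac{11}{18}<\tfrac23=q_1(1).$$

Assume (9) at iteration $m$, and write $j=j_m$ and $i=j_{m+1}$. Both $(x,j)$ and $(y_i,0)$ have positive advantage. Give these two pairs overshoot $L\ge0$, and give all other pairs overshoot $0$. The number $q_{m+1}(j)<1$ does not depend on $L$. As $L\to\infty$, both $\pi_{m+1}(j|x)$ and $\pi_{m+1}(0|y_i)$ tend to $1$. Therefore
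$$V_{m+1}(x)\to q_{m+1}(j)<1,\qquad q_{m+1}(i)\to1.$$
A sufficiently large finite $L$ gives (9) at iteration $m+1$. ∎

**Remark 2.** Since $V_m(x)\ge\min\{q_m(1),q_m(2)\}$, inequality (9) forces $Q_m(x,1)$ and $Q_m(x,2)$ to swap order at every iteration. The fixed ranking assumed in the published proof is therefore a real restriction.

## B Proof of the Convergence Rates in Section 3.3

Let $\delta_m=V^*(\mu)-V_m(\mu)$, which is nonincreasing by Lemma 1. Since $V^*\ge V_m$ at every state,

$$V^*(\rho)-V_m(\rho)\le\delta_m/\mu_0.\tag{10}$$

We use a standard fact about nonnegative sequences. For $c>0$,

$$z_{k+1}\le z_k-cz_k^2\ \text{ for all }k\ge1\quad\Longrightarrow\quad z_k\le\frac1{ck}.\tag{11}$$

Indeed, $z_2\ge0$ forces $z_1\le1/c$. While the terms are positive, $1/z_{k+1}-1/z_k\ge cz_k/z_{k+1}\ge c$.

Given $m$, let $(s,a)$ maximize $A_m$, and put $g=A_m(s,a)$. By (4) and (2),
$$(1-\gamma)\delta_m\le g\le\frac1{1-\gamma}.$$
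The recursions below are trivial when $g=0$, so assume $g>0$. Write $\kappa=(1-\gamma)/2$.

**Batch CAPO.** By (8), $w(a)=1$ and no weight exceeds $1$, so $\pi_{m+1}(a|s)\ge1/|\mathcal A|$. Lemma 1 gives
$$\delta_m-\delta_{m+1}\ge\frac{\mu_0(1-\gamma)}{|\mathcal A|}g^2\ge\frac{\mu_0(1-\gamma)^3}{|\mathcal A|}\delta_m^2.$$
Now apply (11) and (10).

**Randomized CAPO.** If a batch consists of one raised pair, then by (8) its weight is at least $1$, while the other weights at that state sum to at most $1$. Its new probability is thus at least $\frac12$. By Lemma 1, at any iteration $t$,

$$B_t=\{(s,a)\},\ \ A_t(s,a)>0\quad\Longrightarrow\quad V_{t+1}(s)-V_t(s)\ge\kappa A_t(s,a)^2.\tag{12}$$

Given the past, the maximizing pair is drawn with probability $d_{\rm gen}(s,a)$, and no other draw decreases any value. The conditional expectation of $\delta_m-\delta_{m+1}$ is therefore at least $\nu\kappa g^2$. Taking expectations and using Jensen's inequality,
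$$\mathbb E\delta_m-\mathbb E\delta_{m+1}\ge\tfrac12\nu(1-\gamma)^3(\mathbb E\delta_m)^2.$$
Again apply (11) and (10).

**Cyclic CAPO.** Let $m$ be the first iteration of a cycle, and let $t$ be the iteration of that cycle at which $(s,a)$ is selected. Put $h=V_t(s)-V_m(s)\ge0$. Since $Q_t\ge Q_m$, we have $A_t(s,a)\ge g-h$. Note also that $2\kappa g\le1$.

If $h\ge g$, then $V_{m+N}(s)-V_m(s)\ge g\ge\kappa g^2$. If $h<g$, then (12) gives
$$V_{m+N}(s)-V_m(s)\ge h+\kappa(g-h)^2\ge\kappa g^2+(1-2\kappa g)h\ge\kappa g^2.$$
In both cases,
$$\delta_m-\delta_{m+N}\ge c\,\delta_m^2,\qquad c=\tfrac12\mu_0(1-\gamma)^3.$$

Apply (11) to $z_k=\delta_{(k-1)N+1}$. An arbitrary iteration $n$ lies in cycle $k=\lceil n/N\rceil$, so $\delta_n\le z_k\le N/(cn)$. Inequality (10) completes the proof. ∎
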